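\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\defn}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A short proof of an inner bound on the average authentication capacity region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the inner bound of Perazzone, Graves, Yu, and Blum on the secret key authentication capacity region.
The setting is theirs.
A fixed number of independent, uniformly distributed messages are sent over a memoryless channel with finite alphabets, and an adversary who listens through a second such channel may overwrite what the destination receives.
The bound relates the message rate, the key consumption rate, and the exponent of the average probability of accepting a false message.

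The proof reads the exponent in the bound as a strong converse exponent, which limits the adversary's chance of guessing the entire codeword of an ordinary superposition code.
A random relabelling and a Wegman--Carter tag then turn that channel code into an authentication code.
Apart from elementary probability and algebra, only the standard size estimates for type classes are used.
The whole bound is recovered, and one of its four conditions is not needed.
\end{abstract}

\section{Introduction}

A receiver that must reject forgeries pays for this ability in two ways.
Part of the channel's capacity goes to redundancy which the receiver can check, and secret key goes to keeping that redundancy unpredictable.
Noise in the adversary's channel lowers the second cost, since key that the adversary has failed to learn can be used again.

Simmons~\cite{Simmons} studied these costs for noiseless channels.
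Lai et al.~\cite{Lai} showed how channel noise can hide a key whose length is negligible next to the block length, and Gungor and Koksal~\cite{GK} studied error exponents for keys of positive rate.
Perazzone et al.~\cite[Theorem~5]{PGYB}, extending their single-round work~\cite{ISIT}, then gave an inner bound on the region of achievable message, authentication, and key consumption rates for any fixed number of rounds.
Their companion paper~\cite{PartII} treats a different, ``typical'' authentication metric.
The inner bound of~\cite{PGYB} is our subject, and we know of no proof of it other than the original one.

That proof builds the key into a random codebook.
It must then show that many keys remain consistent with every sequence of observations the adversary could collect.
This calls for concentration estimates that hold for all such sequences at once, and for a way to handle the dependence between rounds.

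The proof given here starts from a channel code with no key in it, and asks only how likely the adversary is to guess the transmitted codeword.
Three upper bounds on the size of one set, valid for every codebook of the right shape, yield exactly the exponent of~\cite{PGYB}.
The key is added afterwards, in two steps which apply to arbitrary codes and need no types.
The first step takes one expectation, and the second counts the roots of a polynomial.
Each of these tools is classical; the contribution is the observation that together they prove the bound.

Section~\ref{sec:for} formulates the problem, and Section~\ref{sec:prior} describes the earlier methods and what we take from them.
The results are in Section~\ref{sec:main}, followed by an example in Section~\ref{sec:ex}.
The three supporting lemmas are proved in the appendices.

\section{Formulation}\label{sec:for}

\subsection{Notation}\label{sec:notation}

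All alphabets are finite, logarithms have base two, and $|x|^+ \defn \max(x,0)$.
Bold letters are sequences of length $n$, and the \emph{type} of a tuple of sequences is its empirical joint distribution.
Entropy and mutual information under a distribution $V$ are written $H_V$ and $I_V$, while $\hat I$ is mutual information under the type of its arguments.
The symbol $\lesssim$ means $\leq$ up to a factor which is polynomial in $n$ and otherwise depends only on the alphabet sizes.

Two channels $t(y|x)$ and $q(z|x)$ are given.
Throughout, fix an arbitrary finite set $\mcf{U}$, distribution $P$ on $\mcf{U}\times\mcf{X}$, and map $\pi:\mcf{U}\to\mcf{W}$.
The letter $W$ always stands for $\pi(U)$.
This is the same data as the triple $(\rho,\sigma,\tau)$ of~\cite{PGYB}, whose requirement $\sigma\in\mcf{P}(\mcf{U}\gg\mcf{W})$ says that $U$ determines $W$.
With $(U,X,Y)$ distributed as $P(u,x)t(y|x)$, set
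\[
R \defn I(U;Y), \qquad R_1 \defn I(U;Y|W),
\]
so that $R-R_1=I(W;Y)\geq 0$.

Let $\mcf{V}$ be the set of distributions on $\mcf{U}\times\mcf{X}\times\mcf{Z}$ that vanish wherever $q(z|x)=0$.
For $V\in\mcf{V}$ define
\begin{align}
D(V) &\defn \mathbb{E}_V\left[-\log q(Z|X)\right]-H_V(Z|U,X), \notag\\
\Phi(V) &\defn D(V)+\max\left\{0,\; R-I_V(U;Z),\; R_1-I_V(U;Z|W)\right\}, \label{eq:phi}
\end{align}
and let
\[
L \defn \min\{\Phi(V): V\in\mcf{V},\ V_{UX}=P\}.
\]
Here $D(V)\geq0$ is the conditional divergence of $V_{Z|UX}$ from $q$.
The set $\mcf{V}$ is compact and $\Phi$ is continuous on it.

The number $L$ is the quantity $\mathbb{L}(t,q|\rho,\sigma,\tau)$ of~\cite{PGYB}.
There it is written $\min_\nu(\mathbb{F}+|\mathbb{S}|^+)$, where $\mathbb{F}$ is the least $D(V)$ subject to $V_{UX}=P$ and $V_{Z|U}=\nu$, and
\[
\mathbb{S}=R_1-I_V(U;Z|W)+\left|R-R_1-I_V(W;Z)\right|^+ .
\]
Since $I_V(U;Z)=I_V(W;Z)+I_V(U;Z|W)$, the term $|\mathbb{S}|^+$ equals the maximum in~\eqref{eq:phi}.
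Merging the two minimizations gives $L$.

\subsection{Model}

We keep the model and the names of~\cite{PGYB}.
Fix a number of rounds $j\geq1$.
Alice has messages $M_1,\dots,M_j\in\mcf{M}$ and shares a key $K\in\mcf{K}$ with Bob; all of these are independent and uniform.
In round $i$ she draws a channel input from an encoder $f_i(\mbf{x}|M_i,K)$, using fresh randomness.
The adversary, Gr\'ima, observes it as $\mbf{Z}_i$ through the memoryless channel $q$.

If Gr\'ima stays silent, Bob observes the input through the memoryless channel $t$.
If Gr\'ima attacks in round $i$, Bob instead receives a sequence drawn from a conditional distribution $\psi(\mbf{y}|\mbf{Z}_1,\dots,\mbf{Z}_i)$ of Gr\'ima's choosing.
Bob applies a possibly stochastic decoder $\varphi_i$ to the received sequence and the key, and outputs either a message or the rejection symbol ``$!$''.
The collection $(f_i,\varphi_i)_{i=1}^j$ is an \emph{authentication code}, and is known to Gr\'ima.

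\subsection{Operational Definitions}

The \emph{message error} $\varepsilon$ of an authentication code is the largest, over the rounds $i$, of the probability that Bob does not output $M_i$ when Gr\'ima is silent.\footnote{A minimum over rounds is written in~\cite{PGYB}. Using the maximum only strengthens Theorem~\ref{thm:main}.}
The \emph{forgery probability} $\omega$ is the largest, over rounds $i$ and attacks $\psi$, of the probability that Bob outputs a message other than $M_i$.
Both probabilities average over the messages, the key, and all noise.

\begin{define}
The \emph{average authentication capacity region} $\mcf{C}_{\mathrm{AA}(j)}(t,q)$ consists of the triples $(r,\alpha,\kappa)$ for which there are authentication codes, one for each large $n$, with
\[
\log|\mcf{M}|\geq nr-o(n),\qquad \omega\leq 2^{-n\alpha+o(n)},\qquad \log|\mcf{K}|\leq nj\kappa+o(n),\qquad \varepsilon\to0 .
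\]
\end{define}

This restates~\cite[Definitions~1 and~2]{PGYB}.
We also need codes without a key.

\begin{define}
A \emph{$b$-bit channel code} consists of a set $\mcf{S}$ of $2^b$ labels, a stochastic encoder from $\mcf{S}$ to $\mcf{X}^n$, and a deterministic decoder from $\mcf{Y}^n$ to $\mcf{S}$.
Its \emph{error} is the probability that a uniform label sent over $t$ is decoded incorrectly.
With $Q(\mbf{z}|s)$ the probability that Gr\'ima observes $\mbf{z}$ when label $s$ is sent, its \emph{guessing probability} is
\[
G\defn 2^{-b}\sum_{\mbf{z}}\max_{s}Q(\mbf{z}|s).
\]
\end{define}

Thus $G$ is Gr\'ima's best chance of naming a uniform label after one transmission.

\section{Prior methods}\label{sec:prior}

\subsection{Lai's strategy}

In the scheme of Lai et al.~\cite{Lai}, the key travels inside the codeword, protected by a wiretap code, and Bob compares the decoded key with his own.
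Any received sequence is accepted under at most one key, so forging is at least as hard as guessing the key.
We use this reduction, as does~\cite{PGYB}.

\subsection{Simmons' strategy}

In Simmons' approach~\cite{Simmons}, the key selects a sparse set of valid transmissions, and no noise is required.
We use the explicit version due to Wegman and Carter~\cite{WC}, in which one secret hash function serves all rounds and each tag is masked by a fresh pad.
The hash is polynomial evaluation, as in den Boer~\cite{dB}.
Chen et al.~\cite{CJQ,Chen} have combined universal hashing with wiretap codes, aiming at a negligible forgery probability over polynomially many messages.

\subsection{Perazzone et al.'s strategy}

The plan of applying Lai's strategy and then Simmons' is that of~\cite{PGYB}.
So is the shape of our codebook: a constant composition superposition code, in the manner of Csisz\'ar and K\"orner~\cite{CK78}, with the input drawn uniformly from a conditional type class.
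Their analysis rests on eight preliminary lemmas and corollaries, which are used to count the messages and keys consistent with Gr\'ima's observations.
Simmons' strategy is implemented by random injections, with a further concentration argument, and the region is obtained by Fourier--Motzkin elimination.
None of the results of~\cite{PGYB} is invoked below.

\subsection{Guessing exponents and hashing}

Our bound on $G$ is a two-layer form of the type counting behind the correct decoding exponent of Dueck and K\"orner~\cite{DK}.
Chan~\cite{Chan} and Merhav~\cite{Merhav} study related success exponents for a wiretapper.
Obtaining secrecy by hashing the labels of an ordinary channel code is an established method; see Tyagi and Vardy~\cite{TV}.
The estimate we need is the familiar exponential moment bound on the fullest bin of a random hash, and Pathegama and Barg~\cite{PB} prove related min-entropy versions of the leftover hash lemma.
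Finally, the logarithm of the quantity $\Lambda$ in Appendix~\ref{app:lai} is the maximal leakage of Issa et al.~\cite{IWK}, and our passage from one round to $j$ rounds is its subadditivity.
The forms of these facts that we use are proved in the appendices.

\section{Main Contributions}\label{sec:main}

The first lemma gives $L$ a meaning that involves neither keys nor rounds.

\begin{lemma}\label{lem:code}
If $R>0$, then for all large $n$ there is a $b$-bit channel code, with $b$ an integer, such that $b=nR-o(n)$, the error tends to zero, and $G\leq 2^{-nL+o(n)}$.
\end{lemma}

The proof is in Appendix~\ref{app:code}.
The three terms of the maximum in~\eqref{eq:phi} come from three ways of counting Gr\'ima's possible observations: around the codewords, all at once, and around the cloud centres.

The second lemma applies Lai's strategy to any channel code.

\begin{lemma}\label{lem:lai}
Suppose a $b$-bit channel code has error $\epsilon$ and guessing probability $G$, and let $0\leq c\leq b$ be integers.
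Then there is an authentication code with $2^{b-c}$ messages, $2^c$ keys, message error at most $\epsilon$, and forgery probability at most $2^{-c}(2+c\,2^cG)^j$.
\end{lemma}

The proof is in Appendix~\ref{app:lai}.
In words, about $\log(1/G)$ bits of key can be hidden in the label and reused in every round.

The third lemma applies Simmons' strategy, in the form given by Wegman and Carter, to any authentication code.

\begin{lemma}\label{lem:tag}
Let $d,\ell\geq1$ be integers.
Suppose an authentication code has $2^{d+\ell}$ messages, $|\mcf{K}|$ keys, message error $\varepsilon$, and forgery probability $\omega$.
Then there is one with $2^d$ messages, $2^{(j+1)\ell}|\mcf{K}|$ keys, message error at most $\varepsilon$, and forgery probability at most $d\,2^{-\ell}\omega$.
\end{lemma}

The proof is in Appendix~\ref{app:tag}.
Applying the three lemmas in turn gives the inner bound.

\begin{theorem}\label{thm:main}
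Fix $j\geq1$, and let $R$ and $L$ arise from any choice of $(\mcf{U},P,\pi)$ as in Section~\ref{sec:notation}.
Then $\mcf{C}_{\mathrm{AA}(j)}(t,q)$ contains every non-negative triple $(r,\alpha,\kappa)$ with
\begin{equation}\label{eq:region}
r+\alpha\leq R,\qquad (1+j^{-1})\alpha-\kappa\leq L,\qquad \alpha\leq j\kappa .
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $r=0$, a code with a single message has $\varepsilon=\omega=0$.
So let $r>0$, which forces $R>0$.
Take the channel codes of Lemma~\ref{lem:code}, put $a=\min(\alpha,L)$, and set
\[
c=\lfloor na\rfloor,\qquad \ell=\lfloor n(\alpha-a)\rfloor+1,\qquad d=b-c-\ell .
\]
Then $d=n(R-\alpha)-o(n)\geq nr-o(n)$, so $d\geq1$ for large $n$.
Lemmas~\ref{lem:lai} and~\ref{lem:tag} give an authentication code with $2^d$ messages and vanishing message error.
Since $a\leq L$, we have $2^cG\leq2^{o(n)}$, and therefore
\[
\omega\leq d\,2^{-c-\ell}\,(2+c\,2^cG)^j\leq 2^{-n\alpha+o(n)} .
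\]
The number of key bits is
\[
c+(j+1)\ell=n\max\{\alpha,\ (j+1)\alpha-jL\}+O(1)\leq nj\kappa+O(1),
\]
by the last two conditions in~\eqref{eq:region}.
\end{IEEEproof}

The inner bound~\cite[Theorem~5]{PGYB} assumes~\eqref{eq:region} together with the further condition
\begin{equation}\label{eq:extra}
(1+j^{-1})\alpha-\kappa\leq R_1,
\end{equation}
so it follows from Theorem~\ref{thm:main}.
A condition involving $R_1$ arises in~\cite{PGYB} because the key is carried by the satellite layer of the code alone, whereas Lemma~\ref{lem:lai} ignores the layers.

The two intermediate theorems of~\cite{PGYB} follow as well.
The bound for Lai's strategy alone,~\cite[Theorem~3]{PGYB}, is contained in the case $\alpha\leq L$ of Theorem~\ref{thm:main}.
The composition result~\cite[Theorem~4]{PGYB} is the next corollary, which is deduced from Lemma~\ref{lem:tag} in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:compose}
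For $(r,\alpha,\kappa)\in\mcf{C}_{\mathrm{AA}(j)}(t,q)$ and $0\leq\beta<r$, the region also contains $(r-\beta,\ \alpha+\beta,\ \kappa+(1+j^{-1})\beta)$.
\end{cor}

\section{Example}\label{sec:ex}

Let $t$ be a noiseless binary channel, let $q$ be binary symmetric with crossover probability $\lambda\in(0,1/2)$, and let $U=X$ be uniform.
Then $R=1$.
Whether $W$ is constant or $W=X$, every $V$ with $V_{UX}=P$ has
\[
\Phi(V)=D(V)+1-I_V(X;Z)=\mathbb{E}_V[-\log q(Z|X)]+1-H_V(Z)\geq-\log(1-\lambda),
\]
with equality when $Z=X$.
Hence $L=-\log(1-\lambda)$.
Lemma~\ref{lem:code} can be seen directly here.
Alice sends $n$ uncoded bits, Gr\'ima's best guess is the sequence he observed, and $G=(1-\lambda)^n=2^{-nL}$.

Theorem~\ref{thm:main} gives the triple $(1-L,L,L/j)$ for either choice of $W$.
For $W=X$ this triple violates~\eqref{eq:extra}, because $R_1=0$.
So for fixed auxiliary variables,~\eqref{eq:extra} is not implied by~\eqref{eq:region}.
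We do not claim that dropping it enlarges the union over all auxiliary variables.

\appendices

\section{Code construction primer}\label{app:primer}

We quote two standard facts about types~\cite[Chapter~2]{CK}.
First, sequences of length $n$ over an alphabet $\mcf{A}$ have at most $(n+1)^{|\mcf{A}|}$ types.
Second, if $V$ is a type on $\mcf{A}\times\mcf{B}$ and $\mbf{a}$ has type $V_A$, then
\begin{equation}\label{eq:size}
(n+1)^{-|\mcf{A}||\mcf{B}|}\,2^{nH_V(B|A)}\leq\left|\{\mbf{b}:(\mbf{a},\mbf{b})\text{ has type }V\}\right|\leq2^{nH_V(B|A)} .
\end{equation}
Taking $\mcf{A}$ to be a single letter gives the unconditional version.

One consequence is needed.
Fix $\mbf{a}$ and $\mbf{y}$, and let $\mbf{U}'$ be uniform over the sequences having a prescribed joint type with $\mbf{a}$.
By~\eqref{eq:size}, the triple $(\mbf{a},\mbf{U}',\mbf{y})$ has any given type $V$ with probability $\lesssim 2^{nH_V(U|A,Y)-nH_V(U|A)}=2^{-nI_V(U;Y|A)}$.
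Summing over types shows that, for every real $\eta$,
\begin{equation}\label{eq:pack}
\Pr\left(\hat I(\mbf{U}';\mbf{y}|\mbf{a})\geq\eta\right)\lesssim2^{-n\eta}.
\end{equation}

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\subsection{Code construction}

Choose types $P_n\to P$ on $\mcf{U}\times\mcf{X}$, and let $\mcf{T}$ be the set of sequences $\mbf{u}$ whose type is the $\mcf{U}$-marginal of $P_n$.
To \emph{send} $\mbf{u}\in\mcf{T}$ means to transmit an input $\mbf{X}$ drawn uniformly from those $\mbf{x}$ for which $(\mbf{u},\mbf{x})$ has type $P_n$.
The map $\pi$ acts on sequences letter by letter.
Say that $\mbf{u}$ \emph{fits} $\mbf{y}$ if
\begin{equation}\label{eq:fit}
\hat I(\mbf{u};\mbf{y})\geq R-\delta\qquad\text{and}\qquad\hat I(\mbf{u};\mbf{y}|\pi(\mbf{u}))\geq R_1-\delta,
\end{equation}
where $\delta=\delta_n$ is chosen as follows.
When any $\mbf{u}\in\mcf{T}$ is sent, each entry of the type of $(\mbf{u},\mbf{X},\mbf{Y})$ has mean $P_n(u,x)t(y|x)$ and variance at most $1/n$.
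By Chebyshev's inequality and the continuity of mutual information, we may let $\delta\to0$ so slowly that $\delta\geq n^{-1/2}$ and the sent sequence fits $\mbf{Y}$ with probability at least $1-\delta$.

\noindent\textbf{Random codebook generation:}
Put $b=\lfloor n(R-2\delta)\rfloor$ and $N_1=\lceil2^{n(R_1-2\delta)}\rceil$.
Divide the $2^b$ labels into
\[
N_0=\lceil2^b/N_1\rceil\leq2\cdot2^{n(R-R_1)}
\]
clouds of at most $N_1$ labels each.
Independently for each cloud, draw a centre $\mbf{w}$ uniformly from $\pi(\mcf{T})$.
Then, independently for each label $s$ of that cloud, draw $\mbf{u}_s$ uniformly from the fibre $\{\mbf{u}\in\mcf{T}:\pi(\mbf{u})=\mbf{w}\}$.
This fibre consists of all sequences having one particular joint type with $\mbf{w}$.
Permuting coordinates shows that the fibres have equal sizes, so each $\mbf{u}_s$ is uniform on $\mcf{T}$.

\noindent\textbf{Encoder:} For label $s$, send $\mbf{u}_s$.

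\noindent\textbf{Decoder:} If exactly one label has a codeword that fits the received sequence, output it. Otherwise output a fixed label.

\subsection{Message error analysis}

Suppose label $s$ is sent.
The codeword of a label in another cloud is uniform on $\mcf{T}$ and independent of $\mbf{Y}$.
Given the centre of the cloud of $s$, the codeword of any other label in that cloud is uniform on the fibre and independent of $\mbf{Y}$.
Apply~\eqref{eq:pack} to the first inequality of~\eqref{eq:fit} in the former case, with $\mbf{a}$ constant, and to the second inequality in the latter case, with $\mbf{a}$ the centre.
The error, averaged over codebooks, is at most
\[
\delta+n^{O(1)}\left(2^b\,2^{-n(R-\delta)}+(N_1-1)\,2^{-n(R_1-\delta)}\right)\leq\delta+n^{O(1)}2^{-n\delta}\to0 .
\]
Fix a codebook whose error is no larger than this average.

\subsection{Guessing probability analysis}

This part holds for every outcome of the codebook generation.
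Write $Q=\sum_VQ_V$, where $Q_V(\mbf{z}|s)$ is the probability, given label $s$, that Gr\'ima observes $\mbf{z}$ and $(\mbf{u}_s,\mbf{X},\mbf{z})$ has type $V$.
Only types $V\in\mcf{V}$ with $V_{UX}=P_n$ contribute.

By~\eqref{eq:size}, at most $2^{nH_V(X|U,Z)}$ inputs $\mbf{x}$ contribute to $Q_V(\mbf{z}|s)$, and each is chosen with probability $\lesssim2^{-nH_V(X|U)}$.
By the definition of $D$, each of them produces $\mbf{z}$ with probability $2^{-n[D(V)+H_V(Z|U,X)]}$.
The chain rule now gives
\begin{equation}\label{eq:height}
Q_V(\mbf{z}|s)\lesssim2^{-n[D(V)+H_V(Z|U)]} .
\end{equation}

Next, suppose $Q_V(\mbf{z}|s)>0$ for some $s$.
Then $\mbf{z}$ has joint type $V_{UZ}$ with one of the $2^b\leq2^{nR}$ codewords, it has type $V_Z$, and it has joint type $V_{WZ}$ with one of the $N_0$ centres.
By~\eqref{eq:size}, the number of such $\mbf{z}$ is at most
\begin{equation}\label{eq:width}
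2\min\left\{2^{n[R+H_V(Z|U)]},\;2^{nH_V(Z)},\;2^{n[R-R_1+H_V(Z|W)]}\right\}.
\end{equation}
Multiplying~\eqref{eq:height} by~\eqref{eq:width}, and using $H_V(Z|W)-H_V(Z|U)=I_V(U;Z|W)$, we obtain
\[
\sum_{\mbf{z}}\max_sQ_V(\mbf{z}|s)\lesssim2^{n[R-\Phi(V)]} .
\]
Summing over the polynomially many types gives $G\lesssim2^{nR-b}\,2^{-nL_n}$, where $L_n\defn\min\{\Phi(V):V\in\mcf{V},\ V_{UX}=P_n\}$.

Finally, the minimizers defining $L_n$ lie in the compact set $\mcf{V}$, and each of their limit points has $V_{UX}=P$.
As $\Phi$ is continuous, $\liminf L_n\geq L$.
Since $nR-b=o(n)$, it follows that $G\leq2^{-nL+o(n)}$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lai}}\label{app:lai}

\subsection{Code construction}

Identify the labels, in any way, with $\mcf{M}\times\mcf{K}$, where $|\mcf{M}|=2^{b-c}$ and $\mcf{K}=\{0,1\}^c$.
Let $g:\mcf{M}\to\mcf{K}$ be a public function, to be chosen below.
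The same code is used in every round.

\noindent\textbf{Encoder:} For message $m$ and key $k$, encode the label $(m,\,k\oplus g(m))$.

\noindent\textbf{Decoder:} Decode a label $(\hat m,\hat v)$. Output $\hat m$ if $\hat v\oplus g(\hat m)=k$, and reject otherwise.

\subsection{Message error analysis}

For every $g$, the map from $(m,k)$ to the label is a bijection, so the label is uniform.
Bob outputs the right message whenever he decodes the label correctly.
The message error is therefore at most $\epsilon$.

\subsection{Authentication rate analysis}

Define
\[
Q_k(\mbf{z})\defn\frac{1}{|\mcf{M}|}\sum_mQ(\mbf{z}|m,k\oplus g(m)),\qquad \Lambda\defn\sum_{\mbf{z}}\max_kQ_k(\mbf{z})\geq1 .
\]
Given $K=k$, Gr\'ima's observations are independent with distribution $Q_k$.
Each sequence he might deliver is accepted under only one key.
Hence an attack in round $i\leq j$ succeeds with probability at most
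\[
\sum_{\mbf{z}_1,\dots,\mbf{z}_i}\max_k\,2^{-c}\,Q_k(\mbf{z}_1)\cdots Q_k(\mbf{z}_i)\leq2^{-c}\Lambda^i\leq2^{-c}\Lambda^j .
\]
It remains to find $g$ with $\Lambda\leq2+c\,2^cG$.

Draw the values $g(m)$ independently and uniformly.
Let $Q^*(\mbf{z})=\max_sQ(\mbf{z}|s)$ and $\bar Q(\mbf{z})=2^{-b}\sum_sQ(\mbf{z}|s)$, and fix $\mbf{z}$ with $Q^*(\mbf{z})>0$.
For each $k$, the variable $T_k=|\mcf{M}|\,Q_k(\mbf{z})/Q^*(\mbf{z})$ is a sum of independent terms in $[0,1]$, one for each $m$, and has mean $\mu=|\mcf{M}|\,\bar Q(\mbf{z})/Q^*(\mbf{z})$.
Any random variable $\xi\in[0,1]$ satisfies $\mathbb{E}\,2^\xi\leq1+\mathbb{E}\,\xi\leq4^{\mathbb{E}\,\xi}$, so $\mathbb{E}\,2^{T_k}\leq4^\mu$.
By Jensen's inequality,
\[
\mathbb{E}\max_kT_k\leq\log\sum_k\mathbb{E}\,2^{T_k}\leq2\mu+c .
\]
Multiplying by $Q^*(\mbf{z})/|\mcf{M}|$ and summing over $\mbf{z}$ gives
\[
\mathbb{E}\,\Lambda\leq2\sum_{\mbf{z}}\bar Q(\mbf{z})+c\,2^{c-b}\sum_{\mbf{z}}Q^*(\mbf{z})=2+c\,2^cG .
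\]
Some $g$ does at least as well as this average. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:tag}}\label{app:tag}

\subsection{Code construction}

Identify the messages of the given code with $\{0,1\}^d\times\mathrm{GF}(2^\ell)$.
To a new message $m=(m[1],\dots,m[d])\in\{0,1\}^d$ attach the polynomial
\[
p_m(\gamma)\defn m[1]\gamma+m[2]\gamma^2+\dots+m[d]\gamma^d
\]
over $\mathrm{GF}(2^\ell)$.
Extend the key $K$ by $j+1$ independent uniform field elements $\Gamma,B_1,\dots,B_j$.

\noindent\textbf{Encoders:} In round $i$, compute $\Theta_i=p_{M_i}(\Gamma)+B_i$ and pass $A_i=(M_i,\Theta_i)$ to the given encoder, with key $K$.

\noindent\textbf{Decoders:} In round $i$, let $\hat A$ be the output of the given decoder, with key $K$. If $\hat A$ is a pair $(\hat m,\hat\theta)$ with $\hat\theta=p_{\hat m}(\Gamma)+B_i$, output $\hat m$. Otherwise reject.

\subsection{Message error analysis}

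For each value of $\Gamma$, the map $(M_i,B_i)\mapsto A_i$ is a bijection.
Hence $\Gamma,K,A_1,\dots,A_j$ are independent and uniform, and the given code runs exactly as in its own model.
Bob outputs $M_i$ whenever $\hat A=A_i$, so the message error is at most $\varepsilon$.

\subsection{Authentication rate analysis}

Fix a round $i$ and an attack $\psi$.
The pair $(A_i,\hat A)$ is generated from $K,A_1,\dots,A_i$ and independent randomness, so it is independent of $\Gamma$.
A forgery requires $\hat A\notin\{A_i,!\}$, which has probability at most $\omega$.
Given such a value of $(A_i,\hat A)$, with $\hat A=(\hat m,\hat\theta)$, a forgery further requires $\hat m\neq M_i$ and
\[
p_{\hat m}(\Gamma)-p_{M_i}(\Gamma)=\hat\theta-\Theta_i .
\]
When $\hat m\neq M_i$, the left side is a nonconstant polynomial in $\Gamma$ of degree at most $d$.
At most $d$ of the $2^\ell$ equally likely values of $\Gamma$ satisfy the equation.
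The forgery probability is therefore at most $d\,2^{-\ell}\omega$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:compose}}\label{app:cor}

Take codes achieving $(r,\alpha,\kappa)$.
For each key, the probability of correct decoding is at most $|\mcf{Y}|^n/|\mcf{M}|$, so $b=\lfloor\log|\mcf{M}|\rfloor$ is $O(n)$.
Keep $2^b$ of the messages, and let Bob reject the others.
This conditions the $j$ messages on an event of probability at least $2^{-j}$, so it multiplies $\varepsilon$ and $\omega$ by at most $2^j$.
Now apply Lemma~\ref{lem:tag} with $\ell=\lfloor n\beta\rfloor+1$ and $d=b-\ell$.
Since $\beta<r$, we have $d\geq1$ for large $n$, and since $d=O(n)$, the factor $d\,2^{-\ell}$ is $2^{-n\beta+o(n)}$.
The message loses $n\beta+O(1)$ bits and the key gains $n(j+1)\beta+O(1)$ bits, as required. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Simmons} G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Advances in Cryptology, Proc. CRYPTO '84}, pp.~411--431.

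\bibitem{Lai} L.~Lai, H.~El~Gamal, and H.~V. Poor, ``Authentication over noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, pp.~906--916, 2009.

\bibitem{GK} O.~Gungor and C.~E. Koksal, ``On the basic limits of RF-fingerprint-based authentication,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, pp.~4523--4543, 2016.

\bibitem{PGYB} J.~Perazzone, E.~Graves, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part I: average authentication rate,'' arXiv:2001.01668, 2020.

\bibitem{ISIT} J.~Perazzone, E.~Graves, P.~Yu, and R.~Blum, ``Inner bound for the capacity region of noisy channels with an authentication requirement,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1801.03920.

\bibitem{PartII} E.~Graves, J.~Perazzone, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part II: typical authentication rate,'' arXiv:2001.01667, 2020.

\bibitem{WC} M.~N. Wegman and J.~L. Carter, ``New hash functions and their use in authentication and set equality,'' \emph{J. Comput. Syst. Sci.}, vol.~22, no.~3, pp.~265--279, 1981.

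\bibitem{dB} B.~den Boer, ``A simple and key-economical unconditional authentication scheme,'' \emph{J. Computer Security}, vol.~2, pp.~65--71, 1993.

\bibitem{CJQ} D.~Chen, S.~Jiang, and Z.~Qin, ``Message authentication code over a wiretap channel,'' arXiv:1310.3902, 2013.

\bibitem{Chen} D.~Chen, N.~Zhang, N.~Cheng, K.~Zhang, K.~Yang, Z.~Qin, and X.~Shen, ``Multi-message authentication over noisy channel with secure channel codes,'' arXiv:1708.02888, 2017.

\bibitem{CK78} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{DK} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~82--85, 1979.

\bibitem{Chan} C.~Chan, ``Success exponent of wiretapper: a tradeoff between secrecy and reliability,'' arXiv:0805.3605, 2008.

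\bibitem{Merhav} N.~Merhav, ``Exact correct-decoding exponent of the wiretap channel decoder,'' arXiv:1403.6143, 2014.

\bibitem{TV} H.~Tyagi and A.~Vardy, ``Universal hashing for information theoretic security,'' arXiv:1412.4958, 2014.

\bibitem{PB} M.~Pathegama and A.~Barg, ``R\'enyi divergence-based uniformity guarantees for $k$-universal hash functions,'' arXiv:2410.16459, 2024.

\bibitem{IWK} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
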